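\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{rmq}{Remark}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eqdef}{\triangleq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\title{Low-Rank Sinkhorn Convergence via Pinsker's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimal transport (OT) is commonly solved by mirror descent on the factors of a coupling $Q\Diag(1/g)R^T$. \citet{scp} proved that this scheme approaches stationarity at rate $O(1/N)$, with a constant of order $\alpha^{-3}$, where $\alpha$ is a lower bound imposed on $g$. We give a short, self-contained proof of their theorem. When the columns of $Q$ and $R$ are normalized, the linearization error of the transport cost is exactly an average of bilinear terms, each of which is controlled by Pinsker's inequality. The argument recovers the original step size and bound. It also shows that the constant can be lowered to $\max_{i,j}|C_{ij}|+\varepsilon$, where $C$ is the cost matrix and $\varepsilon$ the entropic weight, and that the lower bound on $g$ can be dropped.
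\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability distributions by searching for their cheapest coupling. Asking this coupling to have a small nonnegative rank, as proposed by \citet{forrow}, both regularizes the problem and shrinks the number of unknowns. \citet{scp} made that idea applicable to arbitrary costs: they write the coupling as $Q\Diag(1/g)R^T$ and run mirror descent (MD) on $(Q,R,g)$ in the Kullback--Leibler (KL) geometry. Their main result, Proposition~4 of their paper, is a non-asymptotic stationarity bound for this nonconvex scheme.

\textbf{Challenges when analyzing low-rank OT.}
Such a bound follows from a standard telescoping argument \citep{ghadimi,bstv} once the objective is known to be smooth \emph{relative} to the entropy \citep{bbt,lfn}, meaning that its linearization error is at most a multiple of KL. The work lies in checking this property. The objective divides by $g$, so its second derivatives blow up as an entry of $g$ tends to zero.

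\textbf{Euclidean Smoothness Estimates.}
\citet[Appendix~C.4]{scp} impose $g\geq\alpha$, estimate the Euclidean variation of each of the three gradient blocks, combine these estimates, and invoke a criterion that turns the result into relative smoothness. The most direct argument that we know of is that of \citet{cgb}, in the multimarginal setting. They compute the second derivatives of the cost, bound the operator norm of its Hessian when $g\geq\alpha$, and use that the Hessian of the negative entropy dominates the identity. Lower bounds on the inner marginals also enter the analyses of \citet{halmos} and \citet{hu} for related factorized problems.

\textbf{Our Contributions.}
We compute the linearization error of the transport cost exactly, and bound it with Pinsker's inequality (Proposition~\ref{prop-smooth}). The theorem of \citet{scp} follows in full, together with a version whose constant does not involve $\alpha$ (Proposition~\ref{prop-cvg}). Every ingredient is proved below.

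\textbf{Differences with previous work.}
Our proof differentiates the cost only once and needs no Lipschitz or Hessian estimate for it. No power of $1/g$ has to be bounded, because the cost and the KL divergence decompose over columns with the \emph{same} weights. The tools themselves are known. Identity~\eqref{eq-identity} is a bilinear version of the perspective identity in the scaled Bregman theorem of \citet{nock}. Pinsker's inequality is classical in entropic MD \citep{bt}, and was used by \citet{akl} to obtain the relative smoothness of quadratic energies. The final descent step is that of \citet[Proposition~5]{scp}. What we add is the column-by-column comparison, which we have not seen applied to low-rank OT.

\section{Low-Rank Optimal Transport}
\textbf{Factored couplings.}
Fix positive probability vectors $a\in\mathbb{R}^n$ and $b\in\mathbb{R}^m$, a cost $C\in\mathbb{R}^{n\times m}$, a rank $r\geq1$, and parameters $\varepsilon\geq0$ and $0\leq\alpha\leq1/r$. Write $\|C\|_\infty\eqdef\max_{i,j}|C_{ij}|$, and $\|C\|_2$ for the spectral norm. The feasible set is the polytope
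\[
\cC\eqdef\big\{(Q,R,g)\in\mathbb{R}_+^{n\times r}\times\mathbb{R}_+^{m\times r}\times\mathbb{R}_+^r:\
Q\one=a,\ R\one=b,\ Q^T\one=R^T\one=g\geq\alpha\big\},
\]
and $\cC^*$ is the set of its points with only positive entries. We view $x=(Q,R,g)$ as a single vector, each of whose three blocks has mass one. With $Q_s,R_s$ the $s$-th columns of $Q,R$, the objective is $F_\varepsilon\eqdef f+\varepsilon h$, where
\[
f(x)\eqdef\langle C,Q\Diag(1/g)R^T\rangle=\sum_{s=1}^r\frac{Q_s^TCR_s}{g_s},
\qquad h(x)\eqdef\sum_i x_i(\log x_i-1).
\]
The $s$-th term of $f$ is at most $\|C\|_\infty g_s$ in absolute value, and we set it to zero if $g_s=0$, which can happen only when $\alpha=0$. With $0\log0=0$, the function $F_\varepsilon$ is then continuous on $\cC$. Its minimum is denoted $\mathrm{LOT}_{r,\varepsilon,\alpha}$.

\textbf{Mirror descent and stationarity.}
Let $\KL(y,x)\eqdef\sum_i y_i\log(y_i/x_i)$.\footnote{This is the definition in Appendix~A of \citet{scp}. Their main text subtracts $\sum_iy_i$, which is constant on $\cC$. Doing so leaves the iterates unchanged and only lowers $\Delta_k$.} Given $x_0\in\cC^*$ and a constant step size $\gamma>0$, the MD scheme is
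\begin{equation}\label{eq-md}
x_{k+1}\eqdef\argmin_{y\in\cC}\ \gamma\langle\nabla F_\varepsilon(x_k),y\rangle+\KL(y,x_k),\qquad k\geq0.
\end{equation}
Equivalently, $x_{k+1}$ is the KL projection onto $\cC$ of the entrywise product $x_k\odot\exp(-\gamma\nabla F_\varepsilon(x_k))$, which is the form used by \citet{scp}. As in their theorem, projections are exact. The iterates are well defined and stay in $\cC^*$ (Appendix~\ref{sec-md}). The stationarity criterion, written $\Delta_{\varepsilon,\alpha}(x_k,\gamma)$ in their paper, and the initial gap are
\[
\Delta_k\eqdef\frac{\KL(x_k,x_{k+1})+\KL(x_{k+1},x_k)}{\gamma^2},
\qquad D_0\eqdef F_\varepsilon(x_0)-\mathrm{LOT}_{r,\varepsilon,\alpha}.
\]

\section{Column-wise Analysis of the Factorization}
We first state the smoothness estimate, then the convergence rate that it implies. Both are proved in Appendix~\ref{sec-proofs}.

\subsection{Linearization of the Transport Cost}
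For $x=(Q,R,g)\in\cC^*$, the normalized columns
\[
u_s\eqdef Q_s/g_s,\qquad v_s\eqdef R_s/g_s
\]
are probability vectors, and $f(x)=\sum_sg_s\,u_s^TCv_s$. We define $u'_s,v'_s$ in the same way for a second point $x'=(Q',R',g')$.

\begin{prop}\label{prop-smooth}
For all $x,x'\in\cC^*$,
\begin{equation}\label{eq-identity}
f(x')-f(x)-\langle\nabla f(x),x'-x\rangle=\sum_{s=1}^rg'_s\,(u'_s-u_s)^TC(v'_s-v_s),
\end{equation}
and consequently
\begin{equation}\label{eq-smooth}
F_\varepsilon(x')-F_\varepsilon(x)-\langle\nabla F_\varepsilon(x),x'-x\rangle\leq(\|C\|_\infty+\varepsilon)\KL(x',x).
\end{equation}
\end{prop}

\subsection{Convergence Rate of the Mirror Descent}
Inequality~\eqref{eq-smooth} makes each MD step decrease the objective by a fixed multiple of $\Delta_k$, which leads to the main result.

\begin{prop}\label{prop-cvg}
Let $\varepsilon\geq0$ and $0\leq\alpha\leq1/r$. Let $L>0$ satisfy $L\geq\|C\|_\infty+\varepsilon$, and run~\eqref{eq-md} with $\gamma=1/(2L)$. Then $\sum_{k\geq0}\Delta_k\leq4LD_0$, and therefore, for every $N\geq1$,
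\[
\min_{1\leq k\leq N}\Delta_k\leq\frac{4LD_0}{N}.
\]
\end{prop}

Proposition~4 of \citet{scp} is this last bound for $\alpha>0$ and
\[
L=L_{\varepsilon,\alpha}\eqdef\sqrt{3\left(2\frac{\|C\|_2^2}{\alpha^4}+\left(\frac{\varepsilon+2\|C\|_2}{\alpha^3}\right)^2\right)}.
\]
This choice is admissible whenever their step $1/(2L_{\varepsilon,\alpha})$ is defined. Indeed, $\alpha\leq1$ and $|C_{ij}|\leq\|C\|_2$ give
\[
L_{\varepsilon,\alpha}\geq\alpha^{-3}(\varepsilon+2\|C\|_2)\geq\|C\|_\infty+\varepsilon .
\]
The same holds if $\|C\|_2$ is read as the Frobenius norm.

\begin{rmq}
For the value $\alpha=10^{-5}$ used in the experiments of \citet{scp}, taking $L=\|C\|_\infty+\varepsilon$ certifies a step at least $10^{15}$ times larger than $1/(2L_{\varepsilon,\alpha})$. The case $\alpha=0$ covers the variant in their Appendix~F, for which they state no rate.
\end{rmq}

\begin{rmq}
No smaller function of $\|C\|_\infty$ and $\varepsilon$ can serve in~\eqref{eq-smooth} for all real cost matrices. Take $n=m=r=2$, $a=b=g=g'=\one/2$ and $C=cS$, where $c\geq0$ and $S=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Let $Q=R=\one\one^T/4$ and $Q'=R'=Q+tS/4$. Then~\eqref{eq-identity} equals $ct^2$, while $\KL(x',x)=t^2+O(t^4)$. The left side of~\eqref{eq-smooth} divided by $\KL(x',x)$ thus tends to $c+\varepsilon$ as $t\to0$.
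\end{rmq}

\paragraph{Conclusion}
The stationary convergence of low-rank Sinkhorn factorization rests on one algebraic identity and Pinsker's inequality. The singularity at $g_s=0$, which drives the Euclidean estimates, has no effect on smoothness relative to the entropy.

\appendix
\section*{Supplementary material}
Appendix~\ref{sec-md} recalls, with proofs, two textbook facts about entropic MD. Appendix~\ref{sec-proofs} proves the two propositions.

\section{Entropic Mirror Descent}\label{sec-md}
\paragraph{Pinsker's inequality.}
Positive probability vectors $p,p'$ satisfy
\begin{equation}\label{eq-pinsker}
\tfrac12\|p'-p\|_1^2\leq\KL(p',p).
\end{equation}
Indeed, let $d=p'-p$ and $\psi(t)=\KL(p+td,p)$ for $t\in[0,1]$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)=\sum_id_i^2/(p_i+td_i)\geq\|d\|_1^2$ by Cauchy--Schwarz. Integrating twice gives~\eqref{eq-pinsker}. In particular, all the KL terms below are nonnegative.

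\paragraph{Optimality of an MD step.}
If $x_k\in\cC^*$, then $x_{k+1}$ is well defined, lies in $\cC^*$, and satisfies
\begin{equation}\label{eq-opt}
\langle\nabla F_\varepsilon(x_k),x_{k+1}-x_k\rangle\leq-\gamma\Delta_k.
\end{equation}
Indeed, the objective in~\eqref{eq-md} is continuous and strictly convex on the polytope $\cC$, so it has a unique minimizer. Let $\phi(t)$ be its value at $x_{k+1}+t(x_k-x_{k+1})$, for $t\in[0,1]$. If $x_{k+1}$ had a zero entry, we would have $\phi(t)-\phi(0)=c\,t\log t+O(t)$ with $c>0$. This is negative for small $t$, contradicting minimality. Hence $x_{k+1}\in\cC^*$. Since $x_k$ and $x_{k+1}$ have equal mass, $\phi'(0)\geq0$ now reads
\[
\gamma\langle\nabla F_\varepsilon(x_k),x_k-x_{k+1}\rangle\geq\langle\log x_{k+1}-\log x_k,\,x_{k+1}-x_k\rangle=\gamma^2\Delta_k .
\]

\section{Proofs}\label{sec-proofs}
\subsection{Proof of Proposition~\ref{prop-smooth}}
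\begin{proof}
The partial gradients of $f$ at $x$ with respect to $Q_s$, $R_s$ and $g_s$ are $Cv_s$, $C^Tu_s$ and $-u_s^TCv_s$. As $Q'_s=g'_su'_s$ and $R'_s=g'_sv'_s$,
\[
\langle\nabla f(x),x'\rangle=\sum_sg'_s\big((u'_s)^TCv_s+u_s^TCv'_s-u_s^TCv_s\big).
\]
Taking $x'=x$ shows that $\langle\nabla f(x),x\rangle=f(x)$. The left side of~\eqref{eq-identity} is therefore $f(x')-\langle\nabla f(x),x'\rangle$, and subtracting the display from $f(x')=\sum_sg'_s(u'_s)^TCv'_s$ gives~\eqref{eq-identity}.

By the inequality $pq\leq(p^2+q^2)/2$ and~\eqref{eq-pinsker},
\begin{align*}
(u'_s-u_s)^TC(v'_s-v_s)&\leq\|C\|_\infty\|u'_s-u_s\|_1\|v'_s-v_s\|_1\\
&\leq\|C\|_\infty\big(\KL(u'_s,u_s)+\KL(v'_s,v_s)\big).
\end{align*}
Now sum with the weights $g'_s$. We have the chain rule
\[
\sum_sg'_s\KL(u'_s,u_s)=\sum_{i,s}Q'_{is}\Big(\log\frac{Q'_{is}}{Q_{is}}-\log\frac{g'_s}{g_s}\Big)=\KL(Q',Q)-\KL(g',g),
\]
and likewise for $v_s$ and $R$. Since $\KL(g',g)\geq0$, the right side of~\eqref{eq-identity} is at most $\|C\|_\infty\KL(x',x)$.

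Finally, $x$ and $x'$ have equal mass, so $h(x')-h(x)-\langle\nabla h(x),x'-x\rangle=\KL(x',x)$. Adding $\varepsilon$ times this equality gives~\eqref{eq-smooth}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-cvg}}
\begin{proof}
By~\eqref{eq-smooth}, \eqref{eq-opt} and $\KL(x_{k+1},x_k)\leq\gamma^2\Delta_k$,
\[
F_\varepsilon(x_{k+1})-F_\varepsilon(x_k)\leq-\gamma\Delta_k+L\gamma^2\Delta_k=-\frac{\Delta_k}{4L}.
\]
Summing over $k=0,\dots,N$ and using $F_\varepsilon(x_{N+1})\geq\mathrm{LOT}_{r,\varepsilon,\alpha}$, we obtain for every $N\geq1$
\[
N\min_{1\leq k\leq N}\Delta_k\leq\sum_{k=0}^N\Delta_k\leq4LD_0.\qedhere
\]
\end{proof}

\end{document}
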